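# Locally Private Linear Regression with Few Rounds of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the accuracy of locally private least squares depends on the number of rounds of interaction. There are $n$ users with privacy parameter $\epsilon$. The design is $p$-dimensional and sub-Gaussian, with an unknown, well-conditioned covariance matrix. For one round and an $s$-sparse coefficient vector, $s\ge2$, we show that the minimax squared error is $\Theta(\min\{1,sp^2\log(ep/s)/(n\epsilon^2)\})$. This closes a factor-$p$ gap between the known bounds. Without sparsity, we find the rate for every fixed number $R$ of rounds: it is $(p^3/(n\epsilon^2))^R+p^2/(n\epsilon^2)$, capped at a constant, up to a logarithmic factor in the second term. For bounded sparsity $s>R$ we obtain the corresponding rate up to logarithmic factors. One polynomial-time protocol attains all these rates by perturbing the second-moment matrix once and thresholding afterwards.

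## 1 Introduction

In local differential privacy (LDP), every user randomizes her record before sending it to a server. The server may adapt its questions to earlier answers, but each adaptation means waiting for another batch of users. Smith, Thakurta and Upadhyay [2] therefore asked how much interaction private learning needs.

Least squares looks like an easy case, because its sufficient statistics can be collected in one round. Yet the cost of doing so has remained unknown. Write $N=n\epsilon^2$. For an $s$-sparse coefficient vector and a sub-Gaussian design, the best one-round bounds on the squared error are $\Omega(sp\log p/N)$ and $\tilde O(sp^2/N)$, due to Zhu et al. [4]. These bounds leave open whether interaction saves a logarithm or a full factor of the dimension.

Our starting point is an idea of Wang and Xu [1] for sparse covariance estimation. If users perturb their outer products, the aggregate noise is large in spectral norm but small in each entry. Thresholding, which costs no privacy, turns this into an error that depends on the sparsity. In regression the covariance need not be sparse, so we threshold the iterates of a linear solver instead of the matrix. The same noisy matrix can then be reused in every round.

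We prove that this protocol is optimal in the following cases, for fixed $R$ and $N\le e^p$. Each rate is capped at a constant.

| Sparsity | Rounds | Minimax squared error | Precision |
|---|---|---|---|
| $2\le s\le p$ | $1$ | $sp^2\log(ep/s)/N$ | constant factors |
| $s=p$ | $R$ | $(p^3/N)^R+p^2/N$ | $\log N$, in the second term only |
| fixed $s>R$ | $R$ | $(p^2/N)^R+p/N$ | logarithmic factors |

For example, reaching squared error $\alpha^2$ without sparsity takes
$$n=\tilde\Theta\Big(\frac{p^3}{\epsilon^2\alpha^{2/R}}+\frac{p^2}{\epsilon^2\alpha^2}\Big)$$
users. We also show that order $\log(1/\alpha)$ rounds are necessary and sufficient to remove the extra factor of $p$. The lower bounds apply to arbitrary protocols in which each user speaks once, with no limit on computation or message length.

## 2 Related Work

Locally private sparse regression was studied in [5, 3, 4], and a shuffled version in [6]. The closest work is [4]. Its one-round estimator also perturbs second moments and thresholds, under $(\epsilon,\delta)$-privacy and somewhat different regularity assumptions. It also shows that public unlabeled data save a factor $p$ in the squared error. Our results differ in three ways. First, we prove that without such data this factor is unavoidable. Second, our one-round bounds match up to constants under pure privacy. Third, we treat any number of rounds.

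Exponential gains from interaction are known for masked parities [7] and large-margin classification [9]. Exponential gaps between consecutive numbers of rounds are known for pointer chasing [8]. For sparse mean estimation, interaction saves a logarithmic factor [10]. The round lower bounds in [2] concern a restricted class of oracle-based algorithms. We know of no earlier trade-off between rounds and samples for locally private least squares.

Several of our tools are borrowed. The randomizer is a Gaussian version of the one in [11]. Hard thresholding with an enlarged support is analyzed in [16], and reusing an approximate Hessian is familiar from distributed optimization [15]. The $p^2$ cost of finding a correlated pair under information constraints appears in [12]. Our multi-round arguments follow the pattern of pointer chasing [13], and splitting a chain into odd and even links appears in [14]. Lemma 6 combines known relations between privacy, Fisher information and mutual information [17].

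## 3 Preliminaries

Throughout, $0<\epsilon\le1$, $N=n\epsilon^2$ and $L=\log(ep/s)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts indicate other dependence. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $Pf=\int f\,dP$, and $\gamma$ denotes the standard Gaussian law.

### 3.1 Local Differential Privacy

**Definition 1.** A randomizer $Q$ is $\epsilon$-LDP if $Q(S\mid z)\le e^\epsilon Q(S\mid z')$ for all records $z,z'$ and events $S$. An *$R$-round protocol* divides the users into $R$ groups. In round $j$, each user of group $j$ sends one message through an $\epsilon$-LDP randomizer. The randomizer may depend on the user, on public coins and on the messages of earlier rounds. The estimate is computed from the transcript $\Pi$ and the coins.

Our lower bounds are bounds on a Bayes risk, so we may fix the public coins when proving them. We write $QP$ for the law of a message when the record has law $P$.

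**Lemma 1** (cf. [11]). For every $\epsilon$-LDP randomizer $Q$ there are a probability measure $\nu$ and functions $|f_\omega|\le1$ such that, for every $P$, the law $QP$ has $\nu$-density $1+2\epsilon Pf_\omega\ge1/e$. Consequently
$$\mathrm{KL}(QP\,\|\,QP')\le 11\epsilon^2\int(Pf_\omega-P'f_\omega)^2\,d\nu(\omega).$$

*Proof.* Take $\nu=Q(\cdot\mid z_0)$ for any fixed $z_0$. The densities of $Q(\cdot\mid z)$ lie in $[e^{-\epsilon},e^\epsilon]\subset[1-2\epsilon,1+2\epsilon]$. Then bound KL by the $\chi^2$-divergence. ∎

### 3.2 Private Linear Regression

Fix $\kappa\ge4$. Let $\mathcal P(p,s,\kappa)$ be the set of laws of $z=(x,y)\in\mathbb R^p\times\mathbb R$ such that

- $\mathbb Ee^{\langle u,z\rangle}\le e^{\|u\|^2/2}$ for all $u$;
- $\Sigma=\mathbb Exx^T\succeq I/\kappa$;
- the least squares coefficient $\theta=\Sigma^{-1}\mathbb E[xy]$ has at most $s$ nonzero entries.

These conditions give $\Gamma=\mathbb Ezz^T\preceq I$ and $\|\theta\|^2\le\kappa$. The users hold independent samples, and the minimax risk is
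$$M_R=\inf_{R\text{-round protocols}}\ \sup_{\mathcal P(p,s,\kappa)}\mathbb E\|\hat\theta-\theta\|^2 .$$

For a vector, let $|\cdot|_k$ be the largest Euclidean norm of a subvector with at most $k$ entries. For a matrix, let it be the largest spectral norm of a submatrix with at most $k$ rows and $k$ columns. We use the following standard facts.

**Lemma 2.**

(a) [19] A vector $z$ as above satisfies $\mathbb P(\|z\|^2>C(p+t))\le e^{-t}$ and $\mathbb E\langle u,z\rangle^4\le C\|u\|^4$.

(b) (Nets and a union bound over supports [19].) Let $E$ be a random vector or matrix with dimensions at most $p+1$. Suppose $\mathbb P(|\langle U,E\rangle|>t)\le2e^{-t^2/\sigma^2}$ whenever $\|U\|_F=1$. Then $\mathbb E|E|_k^{2j}\le C_j(\sigma^2kL)^j$ for $k\ge s$ and $j\ge1$.

(c) (Sparse Varshamov–Gilbert bound; see [20].) For $q\ge2$ and $1\le s'\le q$, there is a set $\mathcal U$ of unit vectors in $\mathbb R^q$ with at most $s'$ nonzero entries each, pairwise distances at least $1/2$, and $\log|\mathcal U|\ge\max\{\log4,\ cs'\log(eq/s')\}$.

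(d) (Log-Sobolev inequality [18].) If $\pi$ is $\gamma$ conditioned on a convex body, then $\mathrm{KL}(\mu\|\pi)\le\frac12\mathbb E_\mu\|\nabla\log(d\mu/d\pi)\|^2$.

(e) [21] Let $X\in\mathbb R^D$, let $\hat X$ be a function of side information $\mathcal F$, and let $h$ denote differential entropy. Then
$$h(X\mid\mathcal F)\ge\tfrac D2\log2\pi-\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid\mathcal F)\|\gamma),\qquad \mathbb E\|\hat X-X\|^2\ge\tfrac D{2\pi e}e^{2h(X\mid\mathcal F)/D}.$$

## 4 Method

### 4.1 A First Approach

We use the following randomizer $\mathrm{Priv}_B(a)$ for a vector or matrix $a$. If $\|a\|_F>B$, replace $a$ by $0$. Draw a standard Gaussian $g$ of the same shape, and a sign $\xi$ with
$$\mathbb E[\xi\mid g]=\beta\operatorname{sign}\langle g,a\rangle,\qquad \beta=\tanh(\epsilon/2)\,\|a\|_F/B.$$
Output $B\sqrt{\pi/2}\,\xi g/\tanh(\epsilon/2)$.

The output has mean $a\mathbf 1\{\|a\|_F\le B\}$. Each unit linear functional of it is bounded in absolute value by $CB/\epsilon$ times that of a standard normal variable. Hence the centered average of $m$ independent messages satisfies the hypothesis of Lemma 2(b) with
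$$\sigma=CB/(\epsilon\sqrt m).\tag{1}$$

The direct approach is to average the messages $\mathrm{Priv}_{Cp}(z_iz_i^T)$ and solve the noisy normal equations. The noise then has spectral norm of order $\sqrt{p^3/N}$. So this gives no guarantee for $N\ll p^3$, however sparse $\theta$ is.

### 4.2 Thresholding with a Reused Matrix

On submatrices of size $O(s)$, the same noise has norm only $O(\sqrt{sp^2L/N})$. Thresholding confines the computation to such submatrices. Let $H_k$ keep the $k$ entries of largest magnitude and set the others to zero. For a large absolute constant $C_0$, put
$$k=\min\{p,\lceil17\kappa^2s\rceil\},\quad T=\lceil4\kappa\log N\rceil,\quad B_1=C_0p,\quad B_2=C_0\sqrt{\kappa p\log N}.$$

**Algorithm 1.** Form $R$ groups of $\lfloor n/R\rfloor$ users and set $\theta_0=0$. For $j=1,\dots,R$:

1. If $j=1$, average the messages $\mathrm{Priv}_{B_1}(z_iz_i^T)$ of group 1 to get $\tilde\Gamma$. Let $\tilde\Sigma$ be its $xx$ block and $b_1$ its $xy$ column.
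2. If $j\ge2$, average the messages $\mathrm{Priv}_{B_2}(x_i(y_i-\langle\theta_{j-1},x_i\rangle))$ of group $j$ to get $\tilde g_j$. Set $b_j=\tilde\Sigma\theta_{j-1}+\tilde g_j$.
3. Starting from $u=\theta_{j-1}$, repeat $u\leftarrow H_k(u+b_j-\tilde\Sigma u)$ for $T$ steps. Let $\theta_j$ be the projection of $u$ onto the ball of radius $\sqrt\kappa$.

Return $\theta_R$.

**Theorem 1.** Algorithm 1 is an $R$-round $\epsilon$-LDP protocol.

*Proof.* The density of $\xi g$ with respect to $\gamma$ is $1+\beta\operatorname{sign}\langle\cdot,a\rangle$. The ratio of two such densities is at most $(1+\tanh(\epsilon/2))/(1-\tanh(\epsilon/2))=e^\epsilon$. Each user speaks once. ∎

The next lemma describes Step 3. Let $\Delta=|\tilde\Gamma-\Gamma|_{2k}$.

**Lemma 3.** If $\Delta\le1/(2\kappa)$, then
$$\|\theta_j-\theta\|\le N^{-1}\|\theta_{j-1}-\theta\|+5\kappa\,|b_j-\tilde\Sigma\theta|_{2k}.$$

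*Proof.* For any $w$, let $J$ be the index set kept by $H_k$, and let $S$ be the support of $\theta$. Then
$$H_k(w)-\theta=(w-\theta)_{J\cup S}-w_{S\setminus J}.$$
If $k=p$, the last term vanishes. Otherwise $|J\setminus S|\ge16\kappa^2s$, and every entry of $w$ on $J\setminus S$ is at least as large in magnitude as every entry on $S\setminus J$. Thus $\|w_{S\setminus J}\|\le\|(w-\theta)_{J\setminus S}\|/(4\kappa)$. In both cases
$$\|H_k(w)-\theta\|\le\big(1+\tfrac1{4\kappa}\big)|w-\theta|_{2k}.\tag{2}$$

For $w=u+b_j-\tilde\Sigma u$ we have
$$w-\theta=(I-\Sigma)(u-\theta)-(\tilde\Sigma-\Sigma)(u-\theta)+(b_j-\tilde\Sigma\theta).$$
The vector $u-\theta$ is $2k$-sparse, and $\|I-\Sigma\|\le1-1/\kappa$. By (2), the next iterate has error at most
$$\big(1-\tfrac1{4\kappa}\big)\|u-\theta\|+\tfrac54|b_j-\tilde\Sigma\theta|_{2k}.$$
Iterate $T$ times. The final projection preserves sparsity and does not increase the error. ∎

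**Theorem 2.** If $n\ge R$ and $3\le N\le e^p$, then
$$\mathbb E\|\theta_R-\theta\|^2\le C_{\kappa,R}\min\Big\{1,\ \Big(\frac{sp^2L}{N}\Big)^R+\frac{spL\log N}{N}\Big\}.$$
For $R=1$ the second summand can be omitted.

*Proof.* Put $\rho=1/N+5\kappa\Delta$, and let $e_j=\tilde g_j-\Sigma(\theta-\theta_{j-1})$ for $j\ge2$.

The vector $b_1-\tilde\Sigma\theta$ is the $x$-part of $(\tilde\Gamma-\Gamma)(-\theta,1)$. So its $|\cdot|_{2k}$ norm is at most $\Delta\sqrt{1+\kappa}$. For $j\ge2$,
$$b_j-\tilde\Sigma\theta=(\tilde\Sigma-\Sigma)(\theta_{j-1}-\theta)+e_j.$$
If $\rho\le1/2$, Lemma 3 therefore gives
$$\|\theta_1-\theta\|\le2\sqrt\kappa\rho,\qquad \|\theta_j-\theta\|\le\rho\|\theta_{j-1}-\theta\|+5\kappa|e_j|_{2k}.$$
The error never exceeds $2\sqrt\kappa$. Hence, for every value of $\rho$,
$$\|\theta_R-\theta\|\le2\sqrt\kappa(2\rho)^R+5\kappa\sum_{j=2}^R|e_j|_{2k}.\tag{3}$$

By Lemma 2(a), the sub-Gaussian tail of the residual, and $\log N\le p$, a randomizer replaces its input by zero with probability at most $N^{-2}$. By Hölder's inequality, the resulting bias is at most $C_\kappa/N$. This holds in spectral norm for $\tilde\Gamma$ and in Euclidean norm for $\tilde g_j$.

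Now apply (1) and Lemma 2(b), conditionally on $\theta_{j-1}$ in the case of $e_j$:
$$\mathbb E\rho^{2R}\le C_{\kappa,R}(sp^2L/N)^R,\qquad \mathbb E|e_j|_{2k}^2\le C_\kappa R\,spL\log N/N.$$
Substituting in (3) proves the theorem. ∎

With many rounds the matrix can be dropped, which gives the iterative hard thresholding approach of [3, 4]. Collect $\tilde g_j$ in every round, and let $\theta_j$ be the projection of $H_k(\theta_{j-1}+\tilde g_j)$ onto the same ball. By (2), $\|\theta_j-\theta\|\le(1-\frac1{4\kappa})\|\theta_{j-1}-\theta\|+\frac54|e_j|_{2k}$. Under the hypotheses of Theorem 2, it follows that
$$M_R\le C_\kappa\big(e^{-R/(2\kappa)}+R\,spL\log N/N\big).\tag{4}$$

## 5 Lower Bounds

All hard distributions below are centered Gaussians, or mixtures of two, whose covariance eigenvalues lie in $[1/2,3/2]$. After dividing $z$ by $\sqrt2$, they satisfy the first two conditions defining $\mathcal P(p,s,\kappa)$. This rescaling changes neither $\theta$ nor the class of protocols, so we omit it.

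### 5.1 A Hidden Chain

Split $x$ into blocks $x^1,\dots,x^K$ of dimension $q=\lfloor p/K\rfloor$. Leftover coordinates are independent standard normals. Put $x^0=y$ and $v_0=1$. Take unit vectors $v_1,\dots,v_K\in\mathbb R^q$ and strengths $0<\eta_j\le1/4$.

Let $P_l$ be the centered Gaussian law whose covariance is the identity except for the links
$$\mathrm{Cov}(x^{j-1},x^j)=\eta_jv_{j-1}v_j^T,\qquad 1\le j\le l.$$

Under $P_K$, block $j$ of $\theta$ is $\vartheta_jv_j$. Here $\vartheta=\eta_1D^{-1}(1,0,\dots,0)^T$, and $D$ is tridiagonal with unit diagonal and off-diagonal entries $\eta_2,\dots,\eta_K$. Hadamard's inequality gives $0<\det D\le1$, so by Cramer's rule
$$|\vartheta_K|\ge\eta_1\eta_2\cdots\eta_K.\tag{5}$$

The next two lemmas show that each unknown endpoint of a link costs a factor $q$.

**Lemma 4.** Let $u,v$ be independent random unit vectors with $\mathbb Euu^T=\mathbb Evv^T=I/q$. For every square-integrable $\phi(u,v)$ and all $i,j\ge1$,
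$$\|\mathbb E[\phi\,u^{\otimes i}\otimes v^{\otimes j}]\|_F^2\le\mathbb E\phi^2/q^2.$$

*Proof.* The variables $q\,u_av_b$ are orthonormal. Bessel's inequality gives $\|\mathbb E[\psi\,u\otimes v]\|_F^2\le\mathbb E\psi^2/q^2$ for any $\psi$. Apply this with $\psi$ equal to $\phi$ times each coordinate of the unit tensor $u^{\otimes(i-1)}\otimes v^{\otimes(j-1)}$, and sum. ∎

**Lemma 5.** Let $1\le l<K$. Fix $v_1,\dots,v_{l-1}$ and a function $|f|\le1$. If $(v_l,v_{l+1})$ is distributed as in Lemma 4, then
$$\mathbb E(P_{l+1}f-P_lf)^2\le C\eta_{l+1}^2/q^2.$$
Also, if $\mathbb Ev_1v_1^T=I/q$, then $\mathbb E(P_1f-P_0f)^2\le C\eta_1^2/q$.

*Proof.* Let $t_j=\langle v_j,x^j\rangle$. Let $\tau$ be the standardized residual of $t_{l-1}$ after regression on $t_0,\dots,t_{l-2}$. The residual variance is at least $1/2$.

The laws $P_{l-1},P_l,P_{l+1}$ differ only in the law of $(\tau,t_l,t_{l+1})$. Under each of them, this triple is independent of the other $t_j$ with $j\ne l-1$ and of the components orthogonal to the $v_j$. Its covariance is
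$$\begin{pmatrix}1&a&0\\a&1&\eta\\0&\eta&1\end{pmatrix},$$
with $(a,\eta)$ equal to $(0,0)$, $(a_*,0)$ and $(a_*,\eta_{l+1})$ respectively. Here $a_*\le\sqrt2/4$ does not depend on the vectors.

Let $m_{a,\eta}$ be the density of the triple relative to $\gamma$. The covariance is within $1/2$ of the identity in spectral norm. So $\partial_\eta m_{a,\eta}$, which is a quadratic polynomial times $m_{a,\eta}$, is uniformly bounded in $L^2(\gamma)$. Therefore $G=m_{a_*,\eta_{l+1}}-m_{a_*,0}$ has $L^2(\gamma)$ norm at most $C\eta_{l+1}$.

Integrating out either $t_l$ or $t_{l+1}$ annihilates $G$, because the remaining marginal does not depend on $\eta$. In orthonormal Hermite polynomials $\mathsf h_i$, this means
$$G=\sum_{i,j\ge1}c_{ij}(\tau)\mathsf h_i(t_l)\mathsf h_j(t_{l+1}),\qquad\sum_{i,j}\mathbb Ec_{ij}^2\le C\eta_{l+1}^2.$$

Write $(u,v)=(v_l,v_{l+1})$, and let $G_{u,v}$ denote $G$ as a function of $z$. The law $P_{l-1}$ does not depend on $(u,v)$, and
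$$P_{l-1}[G_{u,v}G_{u',v'}]=\sum_{i,j\ge1}\mathbb Ec_{ij}^2\,\langle u,u'\rangle^i\langle v,v'\rangle^j.$$
Put $\phi(u,v)=P_{l+1}f-P_lf=P_{l-1}[fG_{u,v}]$. By Cauchy–Schwarz and Lemma 4,
$$(\mathbb E\phi^2)^2=\big(P_{l-1}[f\,\mathbb E_{u,v}\phi G_{u,v}]\big)^2\le\sum_{i,j\ge1}\mathbb Ec_{ij}^2\,\|\mathbb E[\phi\,u^{\otimes i}\otimes v^{\otimes j}]\|_F^2\le\frac{C\eta_{l+1}^2}{q^2}\mathbb E\phi^2.$$
This proves the first claim.

For the second, use $P_0$ as the reference law, omit $\tau$, and take $u=1$. Bessel's inequality now supplies a single factor $1/q$. ∎

### 5.2 One Round

**Theorem 3.** For $p\ge4$ and $2\le s\le p$,
$$M_1\ge c\min\{1,\ sp^2L/N\}.$$
The bound holds already for Gaussian linear models.

*Proof.* Take $K=2$, $\eta_1=1/4$ and $\eta_2=\eta$, where $\eta^2=c\min\{1,sp^2L/N\}$. Let $v_1$ be a uniformly random signed basis vector.

Take $\mathcal U$ from Lemma 2(c) with $s'=\min\{s-1,q\}$, so that $\log|\mathcal U|\ge csL$. Let $v_2=Ow$, where $w$ is uniform on $\mathcal U$ and $O$ is a uniformly random signed permutation matrix. The variables $v_1,w,O$ are independent. Then $\theta$ is $s$-sparse and Lemma 5 applies.

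The randomizers $Q_i$ are fixed in advance, and $P_1$ does not depend on $w$. By Lemmas 1 and 5,
$$I(w;\Pi\mid v_1,O)\le\sum_{i=1}^n\mathbb E\,\mathrm{KL}(Q_iP_2\|Q_iP_1)\le CN\eta^2/q^2.$$
This is at most $\frac14\log|\mathcal U|$ when the constant in $\eta$ is small.

By Fano's inequality, every decoder of $w$ errs with probability at least $1/4$, even if it knows $v_1$ and $O$. An estimate within distance less than $|\vartheta_2|/4$ of $\theta$ would determine $w$. By (5), the risk is at least $c\eta^2$. ∎

When $N\ge s^2p^2L$, these instances have $\eta\sqrt s\le1/2$. Then $\|\theta\|_1\le1$ and $\Sigma$ is diagonally dominant, so adding either assumption does not improve the rate in that range.

### 5.3 Several Rounds with Sparse Coefficients

**Theorem 4.** For $R+1\le s\le p$,
$$M_R\ge\Big(c\min\Big\{1,\frac{p^2}{R^4N}\Big\}\Big)^R+c\min\Big\{1,\frac pN\Big\}.$$
The bound holds already for Gaussian linear models.

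*Proof.* It suffices to prove each term separately. Take $K=R+1$, $\eta_1=1/4$ and $\eta_2=\dots=\eta_K=\eta$. Let the $v_l$ be independent uniformly random signed basis vectors.

In the true experiment, all records have law $P_K$. In a reference experiment, we run the same protocol, but the records of group $j$ have law $P_j$. For the joint laws of $(v_1,\dots,v_K,\Pi)$, the chain rule gives
$$\mathrm{KL}(\mathrm{ref}\,\|\,\mathrm{true})=\sum_{j=1}^R\ \sum_{i\in\text{group }j}\mathbb E_{\rm ref}\,\mathrm{KL}(Q_iP_j\|Q_iP_K).$$

In the reference experiment, $(v_j,\dots,v_K)$ is independent of the earlier vectors and of the first $j-1$ rounds, jointly. These rounds determine the randomizers of group $j$. Thus, for each function $f_\omega$ associated with such a randomizer, Lemma 5 applies to every term of
$$P_Kf_\omega-P_jf_\omega=\sum_{l=j}^{K-1}(P_{l+1}f_\omega-P_lf_\omega).$$
By Minkowski's inequality and Lemma 1,
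$$\mathrm{KL}(\mathrm{ref}\,\|\,\mathrm{true})\le CNR^2\eta^2/q^2\le CNR^4\eta^2/p^2.$$

Choose $\eta^2=c\min\{1,p^2/(R^4N)\}$. By Pinsker's inequality, the two experiments are then within $1/4$ in total variation.

The reference transcript is independent of the symmetric vector $v_K$. So in that experiment, the last block of $\hat\theta$ is at distance at least $|\vartheta_K|$ from $\vartheta_Kv_K$ with probability at least $1/2$. In the true experiment this has probability at least $1/4$. By (5), the risk is at least $\eta^{2R}/64$.

For the second term, take $K=1$ and use $P_0$ as the reference law in every round. The divergence is at most $CN\eta_1^2/p$, and the same conclusion follows with $\eta_1^2=c\min\{1,p/N\}$. ∎

### 5.4 Several Rounds without Sparsity

To gain another factor of $p$, we replace each rank-one link by a full random matrix. The transcript can now carry a constant amount of information per matrix entry. We therefore track entropy instead of total variation, starting with a bound on the total information.

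**Lemma 6.** Let $w$ have law $\gamma$ conditioned on a convex body. Given $w$, let the records be independent with laws $\mathcal N(0,\Gamma_i(w))$. Suppose each $\Gamma_i$ is smooth, $\Gamma_i\succeq I/2$, and its derivative in every unit direction has Frobenius norm at most $\lambda$. Then, for any number of rounds, $I(w;\Pi)\le CN\lambda^2$.

*Proof.* The Fisher information of one record in a unit direction is
$$\tfrac12\|\Gamma_i^{-1/2}\dot\Gamma_i\Gamma_i^{-1/2}\|_F^2\le2\lambda^2.$$
Hence $\|\nabla_w\mathbb E[f(z_i)\mid w]\|\le\sqrt2\lambda$ whenever $|f|\le1$.

By Lemma 1, the score vector of each message has norm at most $C\epsilon\lambda$. Given $w$, these scores are martingale differences. So the score of the whole transcript has second moment at most $CN\lambda^2$. Apply Lemma 2(d) to the posterior and average over $\Pi$. ∎

**Theorem 5.** For $s=p\ge(R+1)^2$,
$$M_R\ge\Big(c\min\Big\{1,\frac{p^3}{R^4N}\Big\}\Big)^R+c\min\Big\{1,\frac{p^2}N\Big\}.$$

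*Proof.* We prove the first term in four steps and then the second.

**Step 1: the instances.** Split $x$ into blocks $0,\dots,R$ of dimension $q=\lfloor p/(R+1)\rfloor$, with leftover coordinates independent standard normals. Put $m=\lfloor q/(R+1)\rfloor\ge1$.

Let $W_0=v_0$ be uniform in the unit ball of $\mathbb R^q$. Independently, let $W_1,\dots,W_R$ be independent standard Gaussian $q\times q$ matrices, each conditioned on $\|W_l\|\le4\sqrt q$. Each conditioning event has probability at least $1/2$, because the unconditioned norm has mean at most $2\sqrt q$. Define
$$v_l=W_lv_{l-1}/(4\sqrt q).$$
All the $v_l$ lie in the unit ball.

Let $0<\eta\le1/8$. For $l\ge1$, let $A_l$ have block $(l,l-1)$ equal to $\eta W_l/(4\sqrt q)$ and be zero elsewhere. Set
$$E_l=A_l+A_l^T+A_lA_l^T.$$
Let $E_0$ be the symmetric matrix with entries $v_0/4$ between block $0$ and $y$, and zeros elsewhere. Every $E_l$ has norm at most $1/4$, and those with indices of equal parity act on disjoint coordinates.

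Each user independently receives a uniformly random *type*, even or odd. Her record is Gaussian with covariance $I+2\sum_lE_l$, where the sum is over the indices of her type. These covariances have eigenvalues in $[1/2,3/2]$.

The mixture has covariance $I+\sum_{l=0}^RE_l$. Thus $\Sigma=(I+A)(I+A)^T$ with $A=\sum_lA_l$. Since $I+A$ is block lower bidiagonal, block $R$ of $\theta$ is exactly
$$(-\eta)^Rv_R/4.\tag{6}$$

Fix the types of all users from now on. The bound below holds for every assignment. Given $W_0$, Lemma 6 applies with $\lambda=C\eta/\sqrt q$. Choosing $\eta^2=c\min\{1,mq^2/N\}$ ensures
$$I(W_1,\dots,W_R;\Pi\mid W_0)+\log2\le mq.\tag{7}$$

**Step 2: independence within a round.** Let $\mathcal F_j$ consist of the first $j$ rounds together with $W_0,\dots,W_{j-1}$. In particular $\mathcal F_0$ is trivial. Let $V_q$ be the volume of the unit ball, and define $d_j\ge0$ by
$$h(v_j\mid\mathcal F_j)=\log V_q-qd_j.$$
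Then $d_0=0$. The entropies here and below are finite, since the likelihood of the transcript is bounded above and away from zero by Lemma 1.

Fix $j<R$ and write $W=W_{j+1}$. Let $\mathcal G$ consist of $\mathcal F_j$ and the round-$(j+1)$ messages of users whose type has the parity of $j+1$.

Each factor of the likelihood depends on parameters of only one parity. Also, $\mathcal F_j$ determines the randomizers of round $j+1$. So, given $\mathcal F_j$, the even parameters together with the new even messages are independent of the odd parameters together with the new odd messages. Since $v_j$ is a function of $W_j$ and $\mathcal F_j$, this has three consequences:

- $v_j$ has the same law given $\mathcal G$ as given $\mathcal F_j$;
- $v_j$ and $W$ are independent given $\mathcal G$;
- $h(Wv_j\mid\mathcal F_{j+1})=h(Wv_j\mid v_j,\mathcal G)$.

Moreover, $I(W;\mathcal G)\le I(W;\Pi\mid W_0,\dots,W_j)$, and the prior of $W$ has divergence at most $\log2$ from $\gamma$. By (7),
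$$\mathbb E\,\mathrm{KL}(\mathrm{law}(W\mid\mathcal G)\,\|\,\gamma)\le mq.\tag{8}$$

**Step 3: entropy passes through a link.** Given $\mathcal G$, draw independent copies $u_1,\dots,u_m$ of $v_j$, independently of $W$. Write $U=[u_1,\dots,u_m]=O\Lambda$, where $O$ has orthonormal columns and $\Lambda$ is triangular. The diagonal entries of $\Lambda$ are
$$\delta_i=\mathrm{dist}(u_i,\mathrm{span}(u_1,\dots,u_{i-1})).$$

Subadditivity of entropy and a change of variables give
$$m\,h(Wv_j\mid v_j,\mathcal G)\ge h(WU\mid U,\mathcal G)=h(WO\mid U,\mathcal G)+q\sum_{i=1}^m\mathbb E\log\delta_i.\tag{9}$$
The map $W\mapsto WO$ sends a standard Gaussian matrix to a standard Gaussian matrix. By (8), data processing and Lemma 2(e),
$$h(WO\mid U,\mathcal G)\ge\tfrac{qm}2\log2\pi-mq.\tag{10}$$

To bound $\mathbb E\log\delta_i$, condition on $\mathcal G$ and $u_1,\dots,u_{i-1}$, and let $H$ be the span of these vectors. On the product of the unit balls of $H$ and $H^\perp$, consider the density proportional to $\mathrm{dist}(u,H)^{-(q-i)}$. This product lies in a ball of radius $\sqrt2$, so the normalizing constant is
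$$(q-i+1)V_{i-1}V_{q-i+1}\le q\,2^{q/2}V_q\le e^qV_q.$$
Entropy is at most cross-entropy with this density. Therefore
$$\log V_q-qd_j\le\log V_q+q+(q-i)\,\mathbb E\log\delta_i.$$
Since $i\le q/(R+1)$,
$$\mathbb E\log\delta_i\ge-(1+1/R)(d_j+1).\tag{11}$$

Combine (9)–(11), subtract $q\log(4\sqrt q)$ for the scaling of $v_{j+1}$, and use $V_q\le(2\pi e/q)^{q/2}$. This yields
$$d_{j+1}\le\tfrac32+\log4+(1+1/R)(d_j+1)\le5+(1+1/R)d_j.$$
Hence $d_R\le5(e-1)R\le9R$.

**Step 4: from entropy to risk.** The transcript is part of $\mathcal F_R$, and $V_q\ge(2/\sqrt q)^q$. By Lemma 2(e), every estimate of $v_R$ has mean squared error at least $ce^{-18R}$. By (6), the risk for $\theta$ is at least $c\eta^{2R}e^{-18R}$. Since $mq^2\ge cp^3/R^4$, this proves the first term.

**The second term.** Let $w\in\mathbb R^p$ be standard Gaussian, conditioned on $\|w\|\le2\sqrt p$. Let $z$ be Gaussian with identity covariance, except that
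$$\mathrm{Cov}(x,y)=\theta=\eta w/(2\sqrt p).$$
For $\eta^2=c\min\{1,p^2/N\}$, Lemma 6 gives $I(w;\Pi)\le CN\eta^2/p\le p$. The posterior thus has expected divergence at most $p+\log2$ from $\gamma$. By Lemma 2(e), every estimate of $w$ has mean squared error at least $cp$. So the risk for $\theta$ is at least $c\eta^2$. ∎

Theorems 2–5 give the table in Section 1. They also locate the number of rounds at which the extra factor of $p$ disappears.

**Corollary 1.** Let $R\le c\log(1/\alpha)$. If $s>R$, then $M_R\le\alpha^2$ requires $N\ge p^2/R^4$. If $s=p\ge(R+1)^2$, it requires $N\ge p^3/R^4$. In contrast, $O_\kappa(\log(1/\alpha))$ rounds achieve risk $\alpha^2$ with $N=\tilde O_\kappa(sp/\alpha^2)$, provided this value is at most $e^p$.

*Proof.* If $N$ is below the stated value, Theorem 4 or 5 gives $M_R\ge e^{-CR}$. This exceeds $\alpha^2$ when $c$ is small. The last claim follows from (4). ∎

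## 6 Conclusion and Discussion

We have found the exact order of the one-round risk of locally private sparse regression. We have also found the trade-off between rounds and users for least squares without sparsity and with bounded sparsity. In these cases, a protocol with few rounds can do essentially no better than collecting the whole noisy second-moment matrix and thresholding.

Three questions remain. First, for $R\ge2$ and intermediate sparsity, our bounds do not determine the dependence on $s$. Second, the first term of Theorem 5 uses a mixture of two Gaussians, for which $\theta$ is the best linear predictor. Theorem 3 gives that term for Gaussian linear models when $R=1$, but we have not proved it for them when $R\ge2$. Third, our multi-round lower bounds do not cover protocols that return to the same user.

## References

[1] D. Wang, J. Xu. Differentially private high dimensional sparse covariance matrix estimation. arXiv:1901.06413.

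[2] A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.

[3] D. Wang, J. Xu. On sparse linear regression in the local differential privacy model. ICML, 2019.

[4] L. Zhu, M. Ding, V. Aggarwal, J. Xu, D. Wang. Improved analysis of sparse linear regression in local differential privacy model. ICLR, 2024. arXiv:2310.07367.

[5] K. Zheng, W. Mou, L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. ICML, 2017.

[6] Y. Zhang, J. Tuo, M. Ding, Y. Ma, D. Wang. On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822.

[7] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[8] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. arXiv:1907.00813.

[9] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. arXiv:1911.04014.

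[10] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870.

[11] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[12] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018. See also O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, NIPS, 2014.

[13] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[14] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[15] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014. See also J. Wang, M. Kolar, N. Srebro, T. Zhang, Efficient distributed learning with sparsity, ICML, 2017.

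[16] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NIPS, 2014.

[17] L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020. See also E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade, A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors, ISIT, 2019.

[18] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inf. Theory, 2011.

[21] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
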